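\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pu}{P_{\mathrm{u}}}
\newcommand{\one}{\mathbf{1}}

\title{The Best Distortion-free Sampling Rule Depends on the Number of Watermark Key Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distortion-free watermark adjusts the token distribution of a language model using a watermark key. Wu et al.\ (2024) showed that reused keys bias the output, and proposed the beta-watermark to trade this bias against watermark strength. We determine how far the trade-off can be improved in their same-prompt setting, where a stateless rule applies one key $m$ times to one token distribution. Strength is the mutual information between the key and the $m$ tokens, which is the best false-positive exponent per key against key-independent text. We find the optimal strength up to absolute constant factors for every distribution, every $m$ and every bias $\varepsilon$. For a fixed distribution on $n\ge2$ tokens and $m\varepsilon^2\ge1$, it equals $\frac{n-1}{2}\ln(m\varepsilon^2)+O(1)$. A dithered rule attains this with a detector that does not know the distribution, whereas the strengths of the Gumbel, inverse-sampling and beta rules stay bounded as $m$ grows. Finally, on a large vocabulary no rule is optimal for all $m$. With $N$ tokens, nonzero probabilities at least $1/\mathrm{poly}(N)$ and no bias constraint, the largest fraction of the optimal strength that one rule can guarantee for all $m$ is $(1+o(1))/\ln\ln N$.
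\end{abstract}

\section{Introduction}

Watermarking lets the provider of a language model (LM) recognize its own output. The generator correlates its tokens with secret keys, and the detector tests for that correlation \citep{aaronson,kirchenbauer}. A distortion-free watermark does so without changing the token distribution on average over the key \citep{christ,kuditipudi,hu}.

Keys, however, get reused. \citet{wu} call this a \emph{key collision}. By repeatedly generating one token from the same prompt, they prove that no nontrivial sampling rule preserves the joint distribution of colliding generations. They measure the bias by expected total variation, and argue that less bias means a weaker watermark. Their beta-watermark offers one curve along this trade-off. They do not determine the best possible curve.

Collisions also change what the detector can learn. An auditor who examines many responses may see the same key used $m$ times. Under Gumbel sampling, the $m$ tokens for a repeated prompt are identical, so together they are worth one token. Under a rule that keeps some true randomness, each new token can reveal more about the key. The trade-off therefore has a third parameter, the \emph{load} $m$, which the generator usually does not know.

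We solve this three-parameter problem in the same-prompt setting of \citet{wu}: the colliding steps share one token distribution, and the rule has no memory of earlier steps. Our contributions are as follows.

\begin{itemize}
\item We determine the optimal strength, up to absolute constant factors, for every distribution, load and bias (Theorem~\ref{thm:tradeoff}). Here the detector may know the distribution. On the uniform distribution over an even number $N$ of tokens, the beta-watermark with bias $\varepsilon$ can be within a constant factor of optimal only when $m$ has order $N/\varepsilon^2$.

\item For a fixed distribution on $n\ge2$ tokens and $m\varepsilon^2\ge1$, we show that the optimum is $\frac{n-1}2\ln(m\varepsilon^2)+O(1)$ (Theorem~\ref{thm:heavy}). The \emph{dither-watermark} attains it without knowing $m$, with a model-agnostic detector (Theorem~\ref{thm:dither}). Thus an arbitrarily small bias eventually gives more strength than Gumbel sampling.

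\item We prove that every rule loses a factor $(1-o(1))\ln\ln N$ at some load, already on the uniform distribution (Theorem~\ref{thm:nonexist}). The \emph{log-log watermark} matches this bound, including the constant, for all loads and all distributions with nonzero probabilities at least $1/\mathrm{poly}(N)$ (Theorem~\ref{thm:loglog}). These two results do not constrain the bias.
\end{itemize}

\section{Related Work}

\textbf{Key collisions.} \citet{uwbench} develop the impossibility result of \citet{wu} and measure repeated-prompt bias. Generators can skip repeated contexts \citep{hu,synthid}, redesign the key sampler \citep{solo}, or refresh the sampling race when a context recurs \citep{textseal2}. Detectors commonly discard repeated context--token pairs \citep{fernandez}. The closest work is that of \citet{cai}, who derive optimal detectors under collisions for the Gumbel and inverse-transform rules. They allow the colliding distributions to differ but fix the rule. We take the distributions to be equal and optimize over all rules.

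\textbf{Limits of watermark strength.} \citet{huang} and \citet{he} study optimal error probabilities under distortion constraints. Mutual information and its entropy ceiling appear in \citet{forensics} and \citet{frontier}, and \citet{simplemark} study capacity under a per-key divergence budget. We are not aware of earlier work that determines the optimal strength as a function of load and bias, or the cost of an unknown load.

\textbf{Information theory.} Our optimum is a constrained capacity of the multinomial channel. Without the constraints, the term $\frac{n-1}2\ln m$ is classical \citep{kt,clarke}. Related results cover the Poisson channel \citep{lapidoth,lowpower} and frequency-based channels \citep{gerzon}. We borrow two-part coding \citep{rissanen}, flash signaling \citep{verdu} and dithered quantization \citep{qim}. The sieve mode in Section~\ref{sec:construct} is a green-list rule \citep{kirchenbauer} close to MCmark \citep{mcmark}. The averaging in Theorem~\ref{thm:nonexist} uses the equal-revenue distribution familiar from pricing \citep{hartline}.

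\section{Preliminary}

\textbf{Notations.} The vocabulary $V$ has $N\ge2$ tokens, and $\Pu$ is the uniform distribution on $V$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $O_P(1)$ is bounded in terms of $P$ alone.

\textbf{Watermark generator.} We use the definitions of \citet{wu}. Distinct keys are modeled as independent random variables on an arbitrary key space.

\begin{definition}[PDA-rule and bias]
A pseudo-random distribution adjustment rule (PDA-rule) maps a token distribution $P$ and a key $k$ to a token distribution $Q=F(P,k)$. It is distortion-free if $\E_kQ=P$ for every $P$. Its bias is the expected total variation $\D(P,F)=\sum_t\E_k(P(t)-Q(t))_+$.
\end{definition}

\textbf{Key collision.} At load $m$, the tokens $X=(X_1,\dots,X_m)$ are independent samples from $Q$ given $k$. We write $C_t$ for the number of occurrences of $t$, and $S$ for the set of tokens that occur.

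\begin{definition}[Strength]
The strength of $F$ is $I_m(P,F)=I(k;X)$. For $0<\varepsilon\le1$, let
\[
I_m^*(P,\varepsilon)=\sup\{I_m(P,F): F\text{ distortion-free},\ \D(P,F)\le\varepsilon\},\qquad I_m^*(P)=I_m^*(P,1).
\]
\end{definition}

\textbf{Watermark detector.} Human text may itself be repetitive, so the null hypothesis is any text independent of the keys. A score $s(x,k)\in[-\infty,\infty)$ is \emph{valid} if $\E_ke^{s(x,k)}\le1$ for every $x\in V^m$. It is \emph{model-agnostic} if it does not depend on $P$. The detector sums one valid score per distinct key and compares the sum with $\ln(1/\alpha)$. By Markov's inequality, its false positive rate over the keys is at most $\alpha$.

Jensen's inequality shows that every valid score satisfies
\begin{equation}\label{eq:valid}
\E\,s(X,k)\le I_m(P,F),
\end{equation}
with equality for the log-likelihood ratio. Suppose $T$ independent keys are each used $m$ times. By the law of large numbers, the power of the likelihood ratio test tends to one whenever $T^{-1}\ln(1/\alpha)$ has a limit below $I_m(P,F)$. Conversely, consider the null text that has the watermarked marginal law but is independent of the keys. Data processing shows that any test with power $\tau$ has $\tau\ln(1/\alpha)\le TI_m(P,F)+\ln2$. Strength is thus the best false-positive exponent per key.

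\section{Limits of Watermark Strength under Key Collisions}

We first bound the rules studied by \citet{wu}, and then all rules. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Existing Distortion-Free PDA-Rules}

The Gumbel rule $F_{GR}$ and the inverse-sampling rule $F_{IS}$ return a point mass. The beta rule $F_\beta$, for $0\le\beta\le\frac12$, arranges the probabilities on $[0,1]$ in a keyed random order. It multiplies the mass in the left half by $2\beta$ and the mass in the right half by $2-2\beta$.

\begin{proposition}[Saturation]\label{prop:sat}
If $P$ has support size $n$, then for all $m\ge1$,
\[
I_m(P,F_{GR})=I_m(P,F_{IS})=H(P),\qquad I_m(P,F_\beta)\le\min\{m(1-2\beta)^2,\ n\ln2+\ln n\}.
\]
\end{proposition}

\subsection{Optimal Trade-off between Strength and Bias}

The optimum is obtained by dividing the bias among the tokens. The next function describes what a token of probability $p$ contributes when it receives bias $\delta$.

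\begin{definition}
For $0<\delta\le p\le\frac12$, put $\lambda=mp$, $\mu=m\delta$ and $z=\max\{1,\lambda\}\,\delta^2/p^2$. Define
\[
\psi_m(p,\delta)=\begin{cases}\ln(1+z),&z>1,\\ \mu\ln(1+r),&z\le1,\end{cases}
\qquad\text{where}\quad r=\min\Big\{\frac1p,\sqrt{\frac{\ln(e/z)}{\lambda}}\Big\}.
\]
Set $\psi_m(p,0)=0$ for $p\ge0$.
\end{definition}

\begin{theorem}[Optimal trade-off]\label{thm:tradeoff}
Let $p_t=\min\{P(t),1-P(t)\}$. For all $P$, $m\ge1$ and $0<\varepsilon\le1$,
\[
I_m^*(P,\varepsilon)\asymp\sup\Big\{\sum_t\psi_m(p_t,\delta_t):\ 0\le\delta_t\le p_t,\ \sum_t\delta_t\le\varepsilon\Big\}.
\]
\end{theorem}

When $z$ is large, the detector can resolve many values of $Q(t)$, and the rule should use a whole interval of them. When $z$ is small, a perturbation of size $\delta$ is lost in sampling noise. The rule should then spend its bias on rare, larger perturbations.

\begin{corollary}\label{cor:uniform}
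With $z=\varepsilon^2\max\{1,m/N\}$,
\[
I_m^*(\Pu,\varepsilon)\asymp\begin{cases}
\varepsilon m\ln\Big(1+\min\big\{N,\sqrt{(N/m)\ln(e/z)}\big\}\Big),&m\varepsilon^2\le N,\\[2pt]
N\ln(1+m\varepsilon^2/N),&m\varepsilon^2>N.
\end{cases}
\]
\end{corollary}

\textbf{Comparison with the beta-watermark.} Let $N$ be even and $\beta<\frac12$. On $\Pu$, the beta rule has bias $\varepsilon=\frac12-\beta$ and strength at most $\min\{4\varepsilon^2m,2N\}$. Hence
\[
\frac{I_m^*(\Pu,\varepsilon)}{I_m(\Pu,F_\beta)}\gtrsim\begin{cases}
\varepsilon^{-1}\ln(1+N/m),&m\le N,\\
\sqrt{N/(m\varepsilon^2)},&N\le m\le N/\varepsilon^2,\\
\ln(1+m\varepsilon^2/N),&m\ge N/\varepsilon^2.
\end{cases}
\]
At large loads we can determine the optimum up to an additive constant.

\begin{theorem}[Heavy collisions]\label{thm:heavy}
Let $P$ have support size $n\ge2$. Uniformly over $0<\varepsilon\le1$ and $m\ge\varepsilon^{-2}$,
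\[
I_m^*(P,\varepsilon)=\frac{n-1}{2}\ln(m\varepsilon^2)+O_P(1).
\]
\end{theorem}

\subsection{Non-Existence of a Rule That Is Optimal at Every Load}

The rule that attains Theorem~\ref{thm:tradeoff} depends on $m$. This dependence cannot be removed at the cost of a constant factor.

\begin{theorem}\label{thm:nonexist}
For every distortion-free PDA-rule $F$ there is a load $m\le N$ such that
\[
I_m(\Pu,F)\le\frac{1+o(1)}{\ln\ln N}\,I_m^*(\Pu).
\]
The $o(1)$ term tends to zero as $N\to\infty$ and does not depend on $F$.
\end{theorem}

The idea is that a token boosted by a factor $e^\ell$ is worth about $\ell$ nats, but only the first time it occurs. At load $Ne^{-L}$, boosts with $\ell\ll L$ are too weak, and boosts with $\ell\gg L$ mostly produce repeats. A single rule must share its probability mass among all the scales of $L$ between $1$ and $\ln N$.

\section{Attaining the Limits via Dither and Log-Log Watermarks}\label{sec:construct}

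Both constructions put keyed weights on the tokens and place all remaining mass on one keyed token. The detector then has to allow for only one exception, whatever the load.

\begin{definition}[Spill rule]\label{def:spill}
Let the key contain independent coordinates $k_t$, $t\in V$. Let $W_t\ge0$ be functions of $P$ and these coordinates, with $\sum_tW_t\le1$, $\E W_t\le P(t)$ and $R=1-\sum_t\E W_t>0$. Use a further independent key coordinate to draw $Y$ with $\Pr(Y=t)=(P(t)-\E W_t)/R$. Set
\[
F(P,k)(t)=W_t+\Big(1-\sum_{t'}W_{t'}\Big)\one[Y=t].
\]
\end{definition}

This rule is distortion-free, since its expectation at $t$ is $\E W_t+R\Pr(Y=t)=P(t)$.

\begin{definition}[Model-agnostic detection]
Let $f_t\ge0$ be a function of $k_t$, $C_t$ and $m$ that has mean one over $k_t$ for each fixed count. Define
\begin{equation}\label{eq:score}
s(x,k)=\ln\frac{1+\prod_{t\in S}f_t+\sum_{y\in S}\prod_{t\in S\setminus\{y\}}f_t}{|S|+2}.
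\end{equation}
\end{definition}

For fixed $x$ each product has mean one, so this score is valid.

\textbf{Dither-watermark.} We round each probability down to a keyed geometric grid. The detector checks whether the observed frequencies lie near their grids, which requires no knowledge of $P$.

\begin{definition}[Dither PDA-rule]\label{def:dither}
Fix $0<\varepsilon\le1$, and let $k_t=U_t$ be uniform on $[0,1)$. Let $w_t$ be the largest element of $\{0\}\cup\{e^{\varepsilon(i+U_t)}:i\in\mathbb Z\}$ that is at most $P(t)$. Take $W_t=w_t$ and $f_t=g_{C_t}(U_t)$, where $g_0=1$ and
\[
g_c(u)=\sum_{i\in\mathbb Z}\frac{\varepsilon\sqrt c}{2}\exp\Big(-\sqrt c\,\big|\varepsilon(i+u)-\ln(c/m)\big|\Big),\qquad c\ge1.
\]
\end{definition}

For $c\ge1$, $g_c$ is a wrapped Laplace density on $[0,1)$, so $f_t$ has mean one.

\begin{theorem}\label{thm:dither}
Under the dither rule, $Q$ is within total variation $\varepsilon$ of $P$ for every key. For every $P$ with support size $n$ and every $m\ge1$, the score \eqref{eq:score} satisfies
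\begin{align*}
\E\,s(X,k)&\ge\sum_{t:P(t)>0}(1-P(t))\Big(\tfrac12\ln\big(m\varepsilon^2P(t)\big)-3\Big)-\ln(n+2)\\
&=\frac{n-1}2\ln(m\varepsilon^2)-O_P(1).
\end{align*}
\end{theorem}

\textbf{Log-log watermark.} Dithering uses tokens that occur often. For rare tokens, we add green lists whose density is chosen by the key.

\begin{definition}[Log-log PDA-rule]\label{def:loglog}
Fix $a\ge1$, put $\Gamma=\ln(a\ln N)$ and $\eta=\Gamma^{-1/2}$, and let $N$ be large enough that $\Gamma\ge4$. The key first selects a mode. Definition~\ref{def:spill} and the score \eqref{eq:score} are then applied conditionally on the mode and its parameter.
\begin{itemize}
\item \emph{Base mode}, with probability $\eta$. Let $k_t=(B_t,U_t)$, where $B_t$ is an independent fair bit. With $w_t$ and $g_c$ from Definition~\ref{def:dither} at $\varepsilon=1$, take $W_t=B_tw_t$ and $f_t=B_t(3+g_{C_t}(U_t))/2$.
\item \emph{Sieve mode}, with probability $1-\eta$. The key selects $h$ with $\ln\ln h$ uniform on $[0,\Gamma]$, and $k_t=B_t$ is Bernoulli with mean $1/h$. Put
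\[
Z_t=(1-\eta)\,hP(t)B_t\,\one[hP(t)\le\eta^3].
\]
Take $W_t=Z_t\,\one[\sum_{t'}Z_{t'}\le1]$ and $f_t=hB_t$.
\end{itemize}
\end{definition}

Let $\mathcal P_{N,a}$ be the distributions on $V$, other than point masses, whose nonzero probabilities are at least $N^{-a}$.

\begin{theorem}\label{thm:loglog}
Fix $a\ge1$, let $N$ be sufficiently large, and let $F$ be the log-log rule. For all $P\in\mathcal P_{N,a}$ and all $m\ge1$,
\[
I_m(P,F)\ge I_0:=\frac{(1-\eta)^5}{\Gamma}\,I_m^*(P).
\]
The model-agnostic score \eqref{eq:score} has expectation at least $I_0-\ln(3+3I_0)$.
\end{theorem}

Since $\Pu\in\mathcal P_{N,a}$, Theorems~\ref{thm:nonexist} and~\ref{thm:loglog} give the asymptotic cost of an unknown load.

\begin{corollary}
For fixed $a\ge1$ and $N\to\infty$,
\[
\sup_{F\ \mathrm{distortion\text{-}free}}\ \inf_{P\in\mathcal P_{N,a}}\ \inf_{m\ge1}\ \frac{I_m(P,F)}{I_m^*(P)}=\frac{1+o(1)}{\ln\ln N}.
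\]
\end{corollary}

\begin{table}[h]
\centering
\caption{Infimum over the load of $I_m(\Pu,F)/I_m^*(\Pu)$. The first two rows follow from Proposition~\ref{prop:sat}, at $m=N$ and $m=1$ respectively, and as $m\to\infty$.}
\medskip
\begin{tabular}{lcc}
\toprule
PDA-rule & Loads $m\le N$ & All loads\\
\midrule
Gumbel, inverse-sampling & $O(\ln N/N)$ & $0$\\
Beta, any $\beta$ & $O(1/\ln N)$ & $0$\\
Log-log & $(1+o(1))/\ln\ln N$ & $(1+o(1))/\ln\ln N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

\textbf{Discussion and Limitations.} Our scores control false positives for any key-independent text. The strength results assume a stateless rule, unedited tokens, and equal distributions at the colliding steps. Collisions between different distributions remain to be studied. The lower bound in Theorem~\ref{thm:tradeoff} uses a detector that knows $P$. The log-log law is asymptotic, and we claim no numerical gain at current vocabulary sizes. We report no experiments.

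Within this setting, the trade-off between strength and bias is now known up to constant factors. Under heavy collisions a small bias costs only logarithmically, and repeated tokens carry evidence that the Gumbel and beta rules cannot supply. A rule that must serve every load pays a factor $\ln\ln N$ in the worst case.

\appendix
\section{Missing Proofs}\label{app:proofs}

We use three standard facts.
\begin{enumerate}
\item For every distribution $\Pi$ on $V^m$, $I(k;X)\le\E\,\KL(Q^{\otimes m}\|\Pi)$.
\item If the $k_t$ are independent coordinates of $k$, then $I(k;X)\ge\sum_tI(k_t;X)$.
\item A nonnegative integer variable with mean $\lambda$ has entropy at most
\[
\varphi(\lambda)=\ln(1+\lambda)+\lambda\ln(1+1/\lambda),\qquad\varphi(0)=0.
\]
Hence every integer variable $j$ has $H(j)\le\ln(1+\E|j|)+2$.
\end{enumerate}
Tokens with $P(t)=0$ have $Q(t)=0$ almost surely, and we omit them.

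\subsection{Proof of Proposition~\ref{prop:sat}}

\begin{proof}
For $F_{GR}$ and $F_{IS}$, all $m$ tokens equal one function of the key, whose law is $P$. For $F_\beta$, we have $|Q(t)/P(t)-1|\le1-2\beta$. Fact~1 with $\Pi=P^{\otimes m}$ gives $I_m\le m\,\E\chi^2(Q\|P)\le m(1-2\beta)^2$. Also, $Q$ is determined by the first token at which the cumulative mass exceeds $\frac12$ and by the set of support tokens before it. So $Q$ takes at most $n2^n$ values, and $I_m\le H(Q)\le n\ln2+\ln n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Put $y_t=mQ(t)$, $\bar y_t=mP(t)$ and $d(y,y')=y\ln(y/y')-y+y'$, with $d(0,y')=y'$.

\begin{lemma}\label{lem:code}
Let $J$ be a discrete function of $k$. Let $y_t'\ge0$ be functions of $J$, with $y'_t>0$ whenever $y_t>0$. Then $I_m(P,F)\le H(J)+\sum_t\E\,d(y_t,y_t')$.
\end{lemma}
\begin{proof}
Let $\sigma=\sum_ty_t'$ and $Q'=y'/\sigma$. Fact~1, applied given $J$, yields $I(k;X)\le H(J)+m\,\E\,\KL(Q\|Q')$. Moreover,
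\[
m\KL(Q\|Q')=\sum_ty_t\ln(y_t/y_t')+m\ln(\sigma/m)\le\sum_td(y_t,y_t').\qedhere
\]
\end{proof}

We use the following quantizer, dropping the token index:
\begin{equation}\label{eq:quant}
j=\lceil\sqrt y-\sqrt{\bar y}\,\rceil,\qquad y'=(\sqrt{\bar y}+j)^2.
\end{equation}
It satisfies $0\le\sqrt{y'}-\sqrt y<1$. Since $d(y,y')\le(y-y')^2/y'$ for $y'>0$,
\begin{equation}\label{eq:quantbounds}
d(y,y')\le4,\qquad|j|\le1+|y-\bar y|/\sqrt{\bar y}.
\end{equation}

\begin{lemma}\label{lem:token}
Suppose $0<\delta\le p_t$ and $\E|y_t-\bar y_t|\le2m\delta$. There are a discrete function $J_t$ of $y_t$ and a function $y_t'$ of $J_t$ with $H(J_t)+\E\,d(y_t,y_t')\lesssim\psi_m(p_t,\delta)$.
\end{lemma}
\begin{proof}
Call the left side the cost, and use $\lambda,\mu,z,r$ for $p=p_t$. We have $\bar y\ge\lambda$ and $\mu^2/\lambda\le z$, so $\E|y-\bar y|/\sqrt{\bar y}\le2\sqrt z$.

If $z>1$, use \eqref{eq:quant}. By Fact~3 and \eqref{eq:quantbounds}, the cost is at most $\ln(2+2\sqrt z)+6\lesssim\ln(1+z)$.

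Now let $z\le1$. We have
\begin{equation}\label{eq:small}
d(y,\bar y)\le2|y-\bar y|\ln(1+|y-\bar y|/\lambda).
\end{equation}
For $y\ge\bar y$ this follows from $d(y,\bar y)=\int_{\bar y}^y\ln(v/\bar y)\,dv$. For $y<\bar y$ it follows from $d(y,\bar y)\le(y-\bar y)^2/\bar y$ and $x\le2\ln(1+x)$ on $[0,1]$.

If $r=1/p$, take $J_t$ constant and $y'=\bar y$. Since $|y-\bar y|\le m=\lambda r$, the cost is at most $4\mu\ln(1+r)$.

Otherwise $\Lambda:=\ln(e/z)=\lambda r^2\ge1$. Put
\[
M=\lambda(r+r^2)=\sqrt{\lambda\Lambda}+\Lambda,
\]
so that $M\ge\max\{1,\mu\}$. When $|y-\bar y|\le M$, let $J_t$ be a special symbol and let $y'=\bar y$. By \eqref{eq:small}, this event contributes at most $8\mu\ln(1+r)$ to $\E\,d$.

On the complementary event use \eqref{eq:quant}. Its probability $q$ is at most $2\mu/M$. If $q>0$, the conditional mean of $|j|$ is at most $1+2/q$. The remaining cost is therefore at most
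\[
q\ln(e/q)+q\big(\ln(2+2/q)+6\big)\lesssim q\ln(2e/q)\le\frac{2\mu}{M}\ln\frac{eM}{\mu},
\]
because $x\ln(2e/x)$ increases on $(0,2]$. Now $M\le2\Lambda\max\{1,\sqrt\lambda\}$ and $\mu=\lambda\sqrt z/\max\{1,\sqrt\lambda\}$. Together with $1/\lambda\le r^2$, these give
\[
M/\mu\le2\Lambda z^{-1/2}\max\{1,r^2\},\qquad\text{so}\qquad\ln(eM/\mu)\lesssim\Lambda+\ln(1+r).
\]
Finally, $M\ge1$ and $\Lambda/M=r/(1+r)\le\ln(1+r)$. The remaining cost is thus $\lesssim\mu\ln(1+r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\textbf{Part 1: upper bound.} Given $F$, put $\delta_t=\E(P(t)-Q(t))_+=\E(Q(t)-P(t))_+$. Then $\delta_t\le p_t$, $\sum_t\delta_t\le\varepsilon$ and $\E|y_t-\bar y_t|=2m\delta_t$. Tokens with $\delta_t=0$ have cost zero. Apply Lemma~\ref{lem:token} to the others, and then Lemma~\ref{lem:code} with $J=(J_t)_t$.

\textbf{Part 2: lower bound.} Fix a feasible allocation $(\delta_t)$.

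\textbf{Step 1: selecting tokens.} Associate with $t$ the block $\{t\}$ if $P(t)\le\frac12$, and the block $V\setminus\{t\}$ otherwise. The block has mass $p_t$. Among tokens with $P(t)\le\frac12$, start from singletons and merge two groups whenever their union has mass at most $\frac12$. At most three groups remain. A token with $P(t)>\frac12$ forms a fourth group.

Discard tokens with $\delta_t=0$, and split each group according to whether $z_t>25$. One resulting group $G$ carries at least an eighth of $\sum_t\psi_m(p_t,\delta_t)$. Its blocks are disjoint and have total mass at most $\frac12$.

We will construct weights $W_t\ge0$, $t\in G$, from independent key coordinates $k_t$, such that
\[
\E W_t=p_t,\qquad\sum_{t\in G}W_t\le1,\qquad\E|W_t-p_t|\le\delta_t.
\]
Give block $t$ mass $W_t$, and give the remaining mass to the tokens outside the blocks. Within each of these sets, divide the mass in proportion to $P$. Leave other input distributions unchanged. This rule is distortion-free, and its bias is at most $\sum_t\E|W_t-p_t|\le\varepsilon$.

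In this proof let $C_t$ count the samples in block $t$. By Fact~2, it suffices to show $I(k_t;C_t)\gtrsim\psi_m(p_t,\delta_t)$. We drop the index where possible.

\textbf{Step 2: a group with $z>25$.} Here $\lambda>1$ and $z=m\delta^2/p$. Let $k_t=W_t$ be uniform on $[p-\delta,p+\delta]$. The three conditions hold because $\delta\le p$. Since $\E(C/m-W)^2\le p/m$, the Gaussian bound on differential entropy gives
\[
I(W;C)\ge\ln(2\delta)-\tfrac12\ln(2\pi e\,p/m)=\tfrac12\ln\frac{2z}{\pi e}\gtrsim\ln(1+z).
\]

\textbf{Step 3: a group with $z\le25$.} If $1<z\le25$, lower $\delta$ to $p/\sqrt\lambda$. Then $z=1$, and $\psi_m$ changes from at most $\ln26$ to $\sqrt\lambda\ln(1+\lambda^{-1/2})\ge\ln2$. So we may assume $z\le1$. Put
\[
\theta=2^{-11},\qquad u=r/8,\qquad b=pu\le\tfrac18,\qquad q=\theta\delta/b.
\]
We have $\delta/p=\sqrt z/\max\{1,\sqrt\lambda\}$ and $r\ge1/\max\{1,\sqrt\lambda\}$. Hence $q\le8\theta\sqrt z$ and $qu\le\theta\sqrt z$, so
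\begin{equation}\label{eq:q}
q(1+u)\le9\theta\sqrt z.
\end{equation}
Let $k_t=B_t$ be Bernoulli with mean $q_t$, and let $O=\one[\sum_{t\in G}b_tB_t\le\frac12]$. The sum has mean at most $\theta/2$, and each $b_t\le\frac18$. By Markov's inequality, $\kappa_t:=\Pr(O=1\mid B_t=1)\ge\frac12$. Set
\[
W_t=p_t-\kappa_t\theta\delta_t+b_tB_tO.
\]
Then $\E W_t=p_t$, $\sum_tW_t\le1$ and $\E|W_t-p_t|\le2\theta\delta_t$.

Write $w=p-\kappa\theta\delta\in[p/2,p]$, $\Pi_0=\Bin(m,w)$, $\Pi_1=\Bin(m,w+b)$ and $\Pi_x=(1-x)\Pi_0+x\Pi_1$. The count has law $\Pi_0$ given $B=0$ and law $\Pi_\kappa$ given $B=1$. Thus
\[
I(B;C)=q\,\KL(\Pi_\kappa\|\Pi_0)-\KL(\Pi_{q\kappa}\|\Pi_0)\ge q\,\KL(\Pi_\kappa\|\Pi_0)-q^2\chi^2(\Pi_1\|\Pi_0).
\]

For the first term, let $\omega(x)=(1+x)\ln(1+x)-x$. The function $\omega(x)/x^2=\int_0^1\frac{1-v}{1+vx}\,dv$ is decreasing, and equals $1$ at $-1$ and $\frac12$ at $0$. So $\omega(\kappa x)\ge\kappa^2\omega(x)/2$ for $x\ge-1$. Also $\omega(x)\ge\frac x2\ln(1+x)$ for $x\ge0$, by concavity of $\omega'$. Therefore
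\[
\KL(\Pi_\kappa\|\Pi_0)\ge\tfrac18\KL(\Pi_1\|\Pi_0)\ge\tfrac18mw\,\omega(b/w)\ge\tfrac1{16}\lambda u\ln(1+u).
\]

For the second term, $w(1-w)\ge p/4$ and $4\lambda u^2\le\frac12\ln(e/z)$. Hence
\[
\chi^2(\Pi_1\|\Pi_0)=\Big(1+\frac{b^2}{w(1-w)}\Big)^m-1\le4\lambda u^2e^{4\lambda u^2}\le\frac{7\lambda u^2}{\sqrt z}.
\]
By \eqref{eq:q} and $u\le(1+u)\ln(1+u)$, we get $q\chi^2(\Pi_1\|\Pi_0)\le63\theta\,\lambda u\ln(1+u)$. Since $63\theta\le\frac1{32}$ and $q\lambda u=\theta\mu$,
\[
I(B;C)\ge\frac{\theta}{32}\,\mu\ln(1+r/8)\gtrsim\psi_m(p,\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}

\begin{proof}
The stated expression is $N\psi_m(1/N,\varepsilon/N)$, so the equal allocation gives the lower bound. For the upper bound, relabel $F(\Pu,k)$ by an independent uniform permutation, and add the permutation to the key. The bias is unchanged. The strength does not decrease, as one sees by conditioning on the permutation. Now every token has $\E|y_t-\bar y_t|\le2m\varepsilon/N$. Apply Lemma~\ref{lem:token} with $\delta=\varepsilon/N$, and then Lemma~\ref{lem:code}.
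\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}

\begin{proof}
The lower bound follows from \eqref{eq:valid} and Theorem~\ref{thm:dither}, which is proved independently below.

For the upper bound, apply \eqref{eq:quant} to all $n$ tokens and let $J=(j_t)_t$. Let $p_{\min}$ be the smallest nonzero probability of $P$. By \eqref{eq:quantbounds},
\[
\E\max_t|j_t|\le1+2\varepsilon\sqrt{m/p_{\min}}.
\]
Let $\tau$ maximize $y_t$, so that $y_\tau\ge m/n$. Each $j_t$ confines $y_t\in[0,m]$ to an interval of length at most $2\sqrt m$. Given $\tau$ and $(j_t)_{t\ne\tau}$, the identity $\sum_ty_t=m$ confines $y_\tau$ to an interval of length at most $2n\sqrt m$. Then $\sqrt{y_\tau}$ lies in an interval of length at most $n^{3/2}$, so $j_\tau$ has at most $n^{3/2}+2$ possible values.

Apply Fact~3 given $\tau$, and then Jensen's inequality:
\[
H(J)\le\ln n+(n-1)\Big(\ln\big(2+2\varepsilon\sqrt{m/p_{\min}}\big)+2\Big)+\ln(n^{3/2}+2).
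\]
Lemma~\ref{lem:code} gives $I_m(P,F)\le H(J)+4n$. For $m\varepsilon^2\ge1$, this is at most $\frac{n-1}2\ln(m\varepsilon^2)+O_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonexist}}

\begin{proof}
For a load $m$, write $L_m=\ln(N/m)$.

\textbf{Part 1: a rule for a known load.} Suppose $L_m\ge1$, and put $\sigma=\lceil mL_m\rceil\le\min\{N,2mL_m\}$. Let the key be a uniformly random set of $\sigma$ tokens, and let $Q$ be uniform on it. Use the score $|S|\ln(N/\sigma)$ if the set contains $S$, and $-\infty$ otherwise. A fixed $S$ is contained with probability at most $(\sigma/N)^{|S|}$, so this score is valid. Also $\E|S|\ge m-\binom m2/\sigma$. By \eqref{eq:valid},
\begin{equation}\label{eq:known}
I_m^*(\Pu)\ge m\Big(1-\frac1{2L_m}\Big)\big(L_m-\ln(2L_m)\big)\ge m(L_m-\ln L_m-2).
\end{equation}

\textbf{Part 2: an arbitrary rule.} Put $\ell_t=\max\{0,\ln(NQ(t))\}$ and $\ell=\ell_{X_1}$. The law of $\ell$ does not depend on $m$.

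Define $\Pi$ on $V^m$ sequentially. Its first token is uniform. After $i\ge1$ tokens, it gives $t$ probability $\frac1{2N}+\frac{c}{2i}$, where $c$ is the count of $t$ so far. The log ratio of $Q(t)$ to this probability is at most
\[
\ln2+\one[c=0]\,\ell_t+\one[c\ge1]\ln\frac{iQ(t)}{c}\ \le\ \ln2+\one[c=0]\,\ell_t+\frac{2iQ(t)}{e(c+1)}.
\]
The last bound also holds for $i=0$. Given $k$ and $X_{i+1}=t$, we have $c\sim\Bin(i,Q(t))$, so $\E\frac1{c+1}\le\frac1{(i+1)Q(t)}$. Since $\ln2+2/e<2$, Fact~1 gives
\[
I_m(\Pu,F)\le2m+\E\Big[\ell\sum_{i=0}^{m-1}(1-Q(X_1))^i\Big].
\]
The sum is at most $\min\{m,1/Q(X_1)\}$, and $Q(X_1)=e^\ell/N$ whenever $\ell>0$. Hence
\begin{equation}\label{eq:any}
I_m(\Pu,F)\le m\Big(2+\E\big[\ell\min\{1,e^{L_m-\ell}\}\big]\Big).
\end{equation}

\textbf{Part 3: averaging over loads.} Let $\rho=\min_{m\le N}I_m(\Pu,F)/I_m^*(\Pu)$. Put $L_0=\ln\ln N$, with $N$ large enough that $L_0\ge1$. For $L\in[L_0,\ln N]$, the load $m=\lfloor Ne^{-L}\rfloor$ satisfies $L\le L_m\le L+1$. By \eqref{eq:known} and \eqref{eq:any},
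\begin{equation}\label{eq:avg}
\rho\,(L-\ln L-2)\le2+\E\big[\ell\min\{1,e^{L+1-\ell}\}\big].
\end{equation}
For every fixed $\ell\ge0$,
\[
\int_{L_0}^\infty\ell\min\{1,e^{L+1-\ell}\}\,\frac{dL}{L^2}\le1+\frac3{L_0}.
\]
Indeed, the range $L\ge\ell-1$ contributes $\ell/\max\{L_0,\ell-1\}\le1+1/L_0$. On the other range put $x=\ell-1-L>0$. Then $\ell e^{-x}=(L+1+x)e^{-x}\le Le^{-x}+1$, and each of these two terms contributes at most $1/L_0$.

Integrate \eqref{eq:avg} against $dL/L^2$ over $[L_0,\ln N]$. Since $\int_1^\infty(\ln L+2)L^{-2}\,dL=3$,
\[
\rho\,(\ln\ln N-\ln L_0-3)\le1+5/L_0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dither}}

For a spill rule, define $A=\sum_{t\in S\setminus\{Y\}}\ln f_t$. One of the terms in the numerator of \eqref{eq:score} is $e^A$, so
\begin{equation}\label{eq:A}
s\ge A-\ln(|S|+2).
\end{equation}

\begin{proof}
The ratio $w_t/P(t)$ has the law of $e^{-\varepsilon U}$ with $U$ uniform on $[0,1)$. Thus $\E W_t$ is proportional to $P(t)$, and $Y\sim P$. Since $Q(t)\ge w_t\ge e^{-\varepsilon}P(t)$, the total variation is at most $\varepsilon$.

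Fix $t$, and condition on $Y\ne t$ and on $U_t$. Then $C_t\sim\Bin(m,w_t)$. Put $\nu=mw_t\ge mP(t)/e$. For $c\ge1$, keep only the term of $g_c$ with $\varepsilon(i+U_t)=\ln w_t$:
\[
\ln g_c(U_t)\ge\ln\frac{\varepsilon\sqrt\nu}{2}-\Big(\frac12+\sqrt c\Big)\Big|\ln\frac c\nu\Big|\ge\ln\frac{\varepsilon\sqrt\nu}2-\frac32\cdot\frac{|c-\nu|}{\sqrt\nu}.
\]
The last step uses $|\ln(c/\nu)|\le|c-\nu|/\sqrt{c\nu}$. The final bound also holds for $c=0$, where it is negative and $\ln g_0=0$. Since $\E|C_t-\nu|\le\sqrt\nu$,
\begin{equation}\label{eq:dither}
\E\ln g_{C_t}(U_t)\ge\ln\frac{\varepsilon\sqrt\nu}2-\frac32\ge\frac12\ln\big(m\varepsilon^2P(t)\big)-3.
\end{equation}
Multiply by $\Pr(Y\ne t)=1-P(t)$, sum over the support, and use \eqref{eq:A} with $|S|\le n$. The weights $1-P(t)$ sum to $n-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loglog}}

\begin{proof}
Let $t_1$ be a most likely token, and put $\lambda_t=mP(t)$. The counts $(C_t)_{t\ne t_1}$ are sufficient for the key under any rule. By Fact~3,
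\begin{equation}\label{eq:phi}
I_m^*(P)\le\sum_{t\ne t_1}\varphi(\lambda_t).
\end{equation}
In both modes, a generated token $t\ne Y$ has $B_t=1$, and so $f_t\ge\frac32$. All terms of $A$ are therefore nonnegative on generated text. We bound the expected term of each $t\ne t_1$.

\textbf{Part 1: base mode.} Here $Y\sim P$ and $P(t)\le\frac12$, so $\Pr(Y\ne t,B_t=1)\ge\frac14$. Condition on this event. The token occurs with probability at least $1-e^{-\lambda_t/e}$. Its term is also always at least $\ln(g_{C_t}(U_t)/2)$. By \eqref{eq:dither}, its conditional expectation is at least
\[
\max\Big\{(1-e^{-\lambda_t/e})\ln\tfrac32,\ \tfrac12\ln\lambda_t-4\Big\}\gtrsim\ln(1+\lambda_t).
\]
The base mode thus contributes at least $c_0\eta\ln(1+\lambda_t)$, for an absolute constant $c_0>0$.

\textbf{Part 2: sieve mode.} Fix $h$ with $h\lambda_t\le\eta^3$, so that also $hP(t)\le\eta^3$. Since $\E W_{t'}\le(1-\eta)P(t')$ for all $t'$, we have $R\ge\eta$. Hence $\Pr(Y=t)\le P(t)/\eta\le\eta$.

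Condition on $B_t=1$. The sum $\sum_{t'\ne t}Z_{t'}/(1-\eta)$ has mean at most $1$ and variance at most $\eta^3$. If $\sum_{t'}Z_{t'}>1$, this sum exceeds $(1-\eta)^{-1}-\eta^3\ge1+\eta$. By Chebyshev's inequality, that has probability at most $\eta$. Otherwise $W_t=(1-\eta)hP(t)$, and $t$ occurs with probability at least $1-e^{-(1-\eta)h\lambda_t}\ge(1-\eta)^2h\lambda_t$. As $Y$ is independent of the bits given $h$,
\[
\Pr(t\in S\setminus\{Y\}\mid h)\ge(1-\eta)^4\lambda_t.
\]
On this event the term of $t$ equals $\ln h$.

The variable $\ln h$ has density $1/(\Gamma v)$ at $v\in[1,a\ln N]$. The condition on $h$ reads $\ln h\le\ln(1/\lambda_t)-3\ln(1/\eta)$, and $\ln(1/\lambda_t)\le a\ln N$ because $P\in\mathcal P_{N,a}$. Put $b_0=1+3\ln(1/\eta)$. Integrating over $h$, the sieve mode contributes at least
\[
\frac{(1-\eta)^5}{\Gamma}\,\lambda_t\big(\ln(1/\lambda_t)-b_0\big)_+.
\]

\textbf{Part 3: combining the modes.} For every $\lambda>0$,
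\[
\varphi(\lambda)\le\lambda\big(\ln(1/\lambda)-b_0\big)_++(2b_0+3)\ln(1+\lambda).
\]
For $\lambda\le1$, use $\ln(1+1/\lambda)\le\ln(1/\lambda)+1$ and $\lambda\le2\ln(1+\lambda)$. For $\lambda>1$, use $\lambda\ln(1+1/\lambda)\le1\le2\ln(1+\lambda)$.

Since $\eta=\Gamma^{-1/2}$ and $b_0=O(\ln\Gamma)$, we have $c_0\eta\ge(2b_0+3)/\Gamma$ for large $N$. Parts 1 and 2, with \eqref{eq:phi}, now give
\[
\E A\ge\frac{(1-\eta)^5}{\Gamma}\sum_{t\ne t_1}\varphi(\lambda_t)\ge I_0.
\]
Given the mode and its parameter, $Y$ is independent of the coordinates $k_t$. So $A$ is itself a valid score, though it depends on $P$ through $Y$. By \eqref{eq:valid}, $I_m(P,F)\ge I_0$.

Finally, on generated text $A\ge(|S|-1)\ln\frac32$, so $|S|+2\le3+3A$. By \eqref{eq:A} and Jensen's inequality, $\E s\ge\E A-\ln(3+3\E A)$. The function $x-\ln(3+3x)$ is nondecreasing for $x\ge0$, so $\E s\ge I_0-\ln(3+3I_0)$.
\end{proof}

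\end{document}
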